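# Linear Time Perfect Sampler for Discretized Dirichlet Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discretized Dirichlet distribution gives a positive integer vector $(x_1,\dots,x_n)$ with sum $\Delta$ a probability proportional to $\prod_i x_i^{u_i-1}$. Matsui, Motoki, Kamatani and Kijima sampled it exactly with $O(n^3\ln\Delta)$ expected transitions of a Markov chain, and left open the construction of a strongly polynomial perfect sampler. We give a perfect sampler that uses $O(n)$ operations in expectation, preprocessing included. The constant is absolute: the bound holds for every $\Delta\ge n$ and all parameters $u_i\ge0$, also when the distribution is not log-concave. The order $n$ is optimal. Operations are counted in the unit-cost real number model with floor, exponential, logarithm and uniform random numbers. If $\ln k!$ also has unit cost, we obtain an approximate sampler with total variation error $\varepsilon\le1/2$ and worst-case time $O(n\ln(1/\varepsilon))$.

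## 1 Introduction

We construct an exact sampler for the discretized Dirichlet distribution whose expected number of operations is $O(n)$, where $n$ is the dimension. The bound involves neither the grid size $1/\Delta$ nor the non-negative parameters $u_1,\dots,u_n$. We work with real numbers at unit cost, as specified in Section 2.1.

Dirichlet vectors are drawn repeatedly in Bayesian computations with multinomial data; examples from genetics and econometrics are collected in [16]. The parameters there change from one draw to the next. For this reason our bound covers all preprocessing.

The best bounds we know for general parameters are due to Matsui, Motoki, Kamatani and Kijima [16]. Their approximate sampler makes $\frac12n(n-1)\ln((\Delta-n)/\varepsilon)$ transitions of a Markov chain. Their perfect sampler, based on monotone coupling from the past, makes $O(n^3\ln\Delta)$ transitions in expectation. Each transition draws a discretized beta variable. Their simulations suggest that the second bound is tight for their algorithm, so that a strongly polynomial perfect sampler would need a different construction. Our result removes the factor $n^2\ln\Delta$, and it does not assume a generator for the discretized beta distribution.

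We do not use a Markov chain. As in Boltzmann sampling [11], we write the target as the law of independent variables with weights $x^{u_i-1}e^{-\theta x}$, conditioned on their sum. Three difficulties must then be overcome.

First, the sum rarely equals $\Delta$. We separate from each variable a binomial part on a common lattice, and condition these parts in closed form. A second procedure produces exactly those outcomes whose binomial parts are too small. It also handles very small parameters, for which one coordinate takes almost all of $\Delta$.

Second, the normalizing constants of the variables are polylogarithms. We never evaluate them, and only toss coins whose probabilities involve them.

Third, $\theta$ must be tuned accurately within $O(n)$ operations. We use a bisection with random pivots, in which the expected sum is estimated from geometrically growing subsamples.

Section 2 fixes notation and collects the tools. Section 3 presents the algorithm and the main theorems. Section 4 analyzes the tuning of $\theta$, and Section 5 proves correctness and the time bounds. Section 6 describes related work and the origin of the techniques. The Appendix proves the one-dimensional estimates and a unimodality lemma.

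## 2 Definitions and Notations

### 2.1 Discretized Dirichlet Distribution

Let $\Delta\ge n\ge2$ be integers and let $u_1,\dots,u_n\ge0$. Put $a_i=u_i-1$ and
$$\Omega=\{x\in\mathbb Z^n\mid x_1,\dots,x_n\ge1,\ x_1+\dots+x_n=\Delta\}.$$
The *discretized Dirichlet distribution* is the law $\pi(x)\propto\prod_i x_i^{a_i}$ on $\Omega$. The case $\Delta=n$ is trivial, so we assume $\Delta>n$. We write $a^+=\max\{a,0\}$, $A=\sum_ia_i^+$ and $U=\sum_iu_i$. Then $A\le U\le A+n$.

An *operation* is an arithmetic operation or comparison on reals, an evaluation of $\lfloor\cdot\rfloor$, $\exp$ or $\ln$, a memory access, or the generation of a uniform number in $(0,1)$. This is the customary model for random variate generation [8]. The transitions in [16] likewise use exact real powers and uniform reals.

All constants in $O(\cdot)$ are absolute, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$. An interval $[\alpha,\beta]\subset(0,\infty)$ is *short* if $\beta/\alpha=O(1)$ and $\beta-\alpha=O(1)$.

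### 2.2 Independent Variables and Their Binomial Parts

Fix $u=a+1\ge0$ and $\theta>0$. For integers $x$, define
$$w(x)=x^ae^{-\theta x}\quad(x\ge1),\qquad w(x)=0\quad(x\le0).$$
Put $Z=\sum_xw(x)$ and $p=w/Z$, and let $X$ have law $p$. For $a>0$, we call the numbers $a\ln(1+1/k)$, $k\ge1$, *breakpoints*. For $a\le0$ there are no breakpoints. The smallest mode of $p$ is
$$m=m(\theta)=1+\#\{\text{breakpoints}>\theta\}.$$
It equals $\lceil1/(e^{\theta/a}-1)\rceil$ if $a>0$, and $1$ otherwise. Since $1/t-1/2\le1/(e^t-1)\le1/t$ for $t>0$,
$$|m(\theta)-a^+/\theta|\le1.\tag{1}$$

Put $L=\lceil1/\theta\rceil$ and $b(r,j)=2^{-r}\binom rj$, with $b(r,j)=0$ unless $0\le j\le r$. Recall that $b(r,j)\le r^{-1/2}$ for $r\ge1$. The *block binomial law* with integer parameters $r\ge1$ and $s$ is
$$\nu(s+jL+t)=b(r,j)/L\qquad(0\le j\le r,\ 0\le t<L).$$
The next three lemmas are proved in the Appendix.

**Lemma 1.** *From $u$ and $\theta$ one can compute, in $O(1)$ operations, numbers $G,H,\gamma>0$, the parameters $r,s$ of a block binomial law $\nu$, and descriptions of probability functions $g,h$ on $\mathbb Z$. Evaluating $g$ or $h$, and sampling from $h$, take $O(1)$ operations. With $q=\gamma/(2H)$ and $v=qrL^2$, the following hold.*

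*(a) $Gg\le w\le Hh$, $\gamma\nu\le w$ and $H=O(G)$. In particular, $G\le Z\le H$ and $2q\nu\le p$.*

*(b) $\operatorname{Var}X\asymp v$, $\mathrm E(X-m)^2=O(v)$ and $\mathrm E(X-\mathrm EX)^4=O(v^2+L^2v)$.*

*(c) If $u\ge1$ or $\theta>1$, then $w(m)/G=O(1/(L\sqrt r))$. Otherwise $r=1$ and $q\asymp L^u/G$.*

*(d) If $\theta\le1$, then $\theta\,\mathrm EX\asymp\theta^2v\asymp u+1/\ln(e/\theta)$ and $\mathrm E(X-a^+/\theta)^2=O(v)$.*

**Lemma 2.** *Let a subscript indicate the value of $\theta$.*

*(a) $a^+/\theta-1\le\mathrm E_\theta X\le(a^++1)/\theta+1$.*

*(b) For $\lambda>0$,*
$$\mathrm E_{\theta+\lambda}X\le m(\theta)+\frac1{e^\lambda-1},\qquad \mathrm E_\theta X\ge m(\theta+\lambda)-\frac1{e^\lambda-1}.$$

*(c) On a short interval, $\operatorname{Var}_\theta X$ varies by at most a constant factor.*

By Lemma 1(a), $p=q\nu+(1-q)p^0$ for a probability function $p^0$. A *$\rho$-coin* is a random bit that equals $1$ with probability $\rho$.

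**Lemma 3.** *Each of the following can be generated in $O(1)$ expected operations:*

*(a) a $\rho$-coin, where $\rho\le1$ is a known number times a product of $O(1)$ factorials and reciprocals of factorials;*

*(b) a variable with law $b(r,\cdot)$, or a hypergeometric variable;*

*(c) a variable with law $p$, $\nu$ or $p^0$, a $(G/Z)$-coin, and a $(q\nu(x)/p(x))$-coin for a given $x\ge1$.*

A subscript $i$ refers to the parameter $u_i$. All coordinates share $\theta$ and $L$. Let $X_1,\dots,X_n$ be independent with laws $p_1,\dots,p_n$, and put
$$S=\sum_iX_i,\quad \mu(\theta)=\mathrm ES,\quad\sigma^2(\theta)=\operatorname{Var}S,\quad V=\sum_iv_i,\quad\bar m(\theta)=\sum_im_i(\theta).$$
Then $V\asymp\sigma^2$, $\mu'=-\sigma^2$, and
$$\prod_ip_i(x_i)=\Pr[S=\Delta]\,\pi(x)\qquad(x\in\Omega).\tag{2}$$
For $\theta\le1$, Lemma 1(d) gives
$$\theta\mu(\theta)\asymp\theta^2\sigma^2(\theta)\asymp K(\theta),\qquad\text{where }K(\theta)=U+\frac n{\ln(e/\theta)}.\tag{3}$$
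The function $\mu$ decreases strictly from $\infty$ to $n$. Hence $\mu(\theta_*)=\Delta$ for a unique $\theta_*$, and by Lemma 2(a)
$$\theta_*\in I_0=\Big[\frac A{\Delta+n},\ \frac{A+n}{\Delta-n}\Big].\tag{4}$$

### 2.3 Unimodality

A probability function on $\mathbb Z$ is *unimodal* if it is non-decreasing up to some point and non-increasing afterwards. We use two classical results.

**Theorem 1.** (Steutel and van Harn [18]) *Let $F$ be the generating function of a law on $\{0,1,\dots\}$ with $F(0)>0$. If the coefficients of the power series $F'/F$ are non-negative and non-increasing, then the law is unimodal.*

**Theorem 2.** (Keilson and Gerber [14]) *The convolution of a unimodal law on $\mathbb Z$ with a log-concave law on an interval of $\mathbb Z$ is unimodal.*

## 3 Sampling Algorithms and Main Results

### 3.1 Tuning Procedure

The procedures contain absolute constants $c_0,c_1,C_0,C_2$, fixed in Section 4, and $\delta\in(0,1)$, fixed last in Section 5.2. These constants affect the running time only.

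Put $K_0=K(n/\Delta)$. We call the input

- *coarse* if $\Delta<A+2n$;
- *fine* if $\Delta\ge A+2n$ and $K_0>c_0$;
- *condensed* if $\Delta\ge A+2n$ and $K_0\le c_0$.

Define $\xi_i(\theta)=a_i^+/\theta$ for a fine input and $\xi_i(\theta)=m_i(\theta)$ for a coarse input. Put $\xi=\sum_i\xi_i$.

**Procedure Search$(I,D,\omega)$**

While the length $W$ of the closed interval $I$ exceeds $\omega$, repeat Steps 1–3. Then return the left endpoint of $I$.

**Step 1.** Choose $\theta$ uniformly in the middle third of $I$. Put $N=\lceil144\,C_2n/(D\sqrt{\omega W})\rceil$.

**Step 2.** Independently for $l=1,\dots,N$, choose a uniform index $i_l\in\{1,\dots,n\}$ and draw $Y_l$ from $p_{i_l}$ at $\theta$. Put
$$\hat\mu=\xi(\theta)+\frac nN\sum_{l=1}^N\big(Y_l-\xi_{i_l}(\theta)\big).$$

**Step 3.** If $\hat\mu>\Delta$, replace $I$ by $I\cap[\theta,\infty)$. Otherwise replace it by $I\cap(0,\theta]$.

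**Procedure Tune**

**Step 1.** If the input is condensed, return $1/\Delta$.

**Step 2.** If the input is fine, put $\theta_1=K_0/\Delta$ and $I=I_0\cap[\theta_1/C_0,\,C_0\theta_1]$.

**Step 3.** If the input is coarse, put $[\alpha,\beta]=I_0\cap[c_1,\infty)$. Let $\theta_0$ be the least $\theta\in[\alpha,\beta]$ with $\bar m(\theta)\le\Delta$, or $\beta$ if there is none. With $\lambda=\ln(1+n/\delta)$, put
$$I_1=[\alpha,\beta]\cap[\theta_0-\lambda,\theta_0+\lambda].$$
Let $\theta'=\mathrm{Search}(I_1,\delta,1)$ and $I=[\alpha,\beta]\cap[\theta'-1,\theta'+1]$.

**Step 4.** Compute $\hat\sigma=1+\sqrt V$ at the left endpoint of $I$. Return $\mathrm{Search}(I,\delta\hat\sigma,\delta/\hat\sigma)$.

### 3.2 Perfect Sampling Algorithm

Fix $\theta>0$. A vector $\eta\in\{0,1\}^n$ will record which coordinates are drawn from their binomial parts. Put
$$R(\eta)=\sum_ir_i\eta_i,\qquad\bar R=\sum_iq_ir_i=V/L^2,\qquad r^*=\max_ir_i.$$
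If $\bar R>r^*$, put $T=\bar R/2$ and $\kappa=1/r^*$. Otherwise put $T=\infty$ and $\kappa=0$. Define
$$f_i=1-q_i+q_ie^{-\kappa r_i},\qquad \Lambda_l(\eta)=\prod_{i\ne l}f_ie^{\kappa r_i\eta_i},\qquad\Lambda^*=2e^{-\kappa\bar R/8}.$$

We next choose functions $\varphi_i$ and numbers $B_i$.

- **(i)** If $\theta\le1$ and all $u_i<1$, put $\varphi_i(x)=x/\Delta$ and $B_i=L^{u_i}/(\Delta G_i)$.
- **(ii)** Otherwise take an index $k$ with $r_k=r^*$, subject to $u_k\ge1$ if $\theta\le1$. Such an index exists by Lemma 1(c). Put $\varphi_k=1$ and $B_k=w_k(m_k)/G_k$. For $i\ne k$, put $\varphi_i=0$ and $B_i=0$.

For $0\le u\le1$ we have $x^ue^{-\theta x}\le\theta^{-u}\le L^u$. So in both cases
$$\sum_i\varphi_i(x_i)=1\quad(x\in\Omega),\qquad\varphi_iw_i\le B_iG_i.\tag{5}$$
Finally, put
$$B=\sum_iB_i,\qquad M_1=\frac1{L\sqrt T},\qquad M_2=B\Lambda^*,\qquad M=M_1+M_2,$$
where $M_1=0$ if $T=\infty$.

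**Procedure A** (outcomes with $R(\eta)\ge T$)

**Step 1.** Let the $\eta_i$ be independent $q_i$-coins, and put $R=R(\eta)$. Fail if $R<T$. Otherwise let $\mathcal A=\{i\mid\eta_i=1\}$ and $l=\min\mathcal A$.

**Step 2.** For $i\notin\mathcal A$, draw $x_i$ from $p_i^0$. For $i\in\mathcal A\setminus\{l\}$, draw $t_i$ uniformly from $\{0,\dots,L-1\}$.

**Step 3.** Determine integers $J$ and $0\le t_l<L$ by
$$\Delta=\sum_{i\notin\mathcal A}x_i+\sum_{i\in\mathcal A}(s_i+t_i)+JL.$$
Continue with probability $\sqrt T\,b(R,J)$, and otherwise fail.

**Step 4.** Draw $(j_i)_{i\in\mathcal A}$ with sum $J$ from the multivariate hypergeometric law $\prod_{i\in\mathcal A}b(r_i,j_i)/b(R,J)$. Put $x_i=s_i+j_iL+t_i$ for $i\in\mathcal A$, and return $x$.

**Procedure B** (outcomes with $R(\eta)<T$)

**Step 1.** Choose an index $l$ with probability $B_l/B$.

**Step 2.** Independently for $i\ne l$, let $\eta_i$ be a $(q_ie^{-\kappa r_i}/f_i)$-coin. Draw $x_i$ from $\nu_i$ if $\eta_i=1$, and from $p_i^0$ if $\eta_i=0$.

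**Step 3.** Put $x_l=\Delta-\sum_{i\ne l}x_i$. Continue with probability $\varphi_l(x_l)p_l(x_l)/B_l$, and otherwise fail.

**Step 4.** Let $\eta_l$ be a $(q_l\nu_l(x_l)/p_l(x_l))$-coin. Fail if $R(\eta)\ge T$. Otherwise return $x$ with probability $\Lambda_l(\eta)/\Lambda^*$, and fail with the remaining probability.

**Algorithm 1**

**Step 1.** Obtain $\theta$ from Tune.

**Step 2.** Run Procedure A with probability $M_1/M$, and Procedure B otherwise.

**Step 3.** If a vector is returned, output it and stop. Otherwise go to Step 1 with fresh random numbers.

We call one pass through these steps a *round*. The following results hold for all $\Delta>n\ge2$ and all $u_1,\dots,u_n\ge0$, with operations counted as in Section 2.1.

**Theorem 3.** *Algorithm 1 stops almost surely, and its output has exactly the law $\pi$.*

**Theorem 4.** *The expected number of operations of Algorithm 1 is $O(n)$.*

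Every sampler has to write $n$ coordinates, so this order is optimal.

**Theorem 5.** *Suppose that evaluating $\ln k!$ also counts as one operation. For $0<\varepsilon\le1/2$, there is an algorithm that always stops within $O(n\ln(1/\varepsilon))$ operations and whose output law is within total variation distance $\varepsilon$ of $\pi$.*

## 4 Analysis of Tuning Procedure

### 4.1 Initial Intervals

At $\theta=1/\Delta$ we have $L=\Delta$, and (3) gives $\mu/\Delta\asymp\bar R\asymp K(1/\Delta)\le K_0$. We fix $c_0\in(0,1)$ so small that every condensed input satisfies
$$\mu\le\Delta/4\quad\text{and}\quad\bar R\le1\qquad\text{at }\theta=1/\Delta.\tag{6}$$
The other two kinds of input are treated next.

**Lemma 4.** *The constants $C_0$ and $c_1$ can be chosen so that the following hold.*

*(a) For a fine input, the interval $I$ of Tune is short and contains $\theta_*$. On $I$ we have $\theta\le1$, $\mu=O(\Delta)$, $L=O(\sigma)$ and $(1+\sigma)|I|=O(n)$.*

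*(b) For a coarse input, $\theta_*\in[\alpha,\beta]$, and on $[\alpha,\beta]$ we have $L=O(1)$ and $|\mu-\Delta|=O(n)$. The $n$ coordinates have $O(n)$ breakpoints in $(\alpha,\beta]$ altogether. These breakpoints and $\theta_0$ can be computed in $O(n)$ operations. The interval $I_1$ contains a point with $|\mu-\Delta|\le\delta$.*

**Proof.** (a) Since $\Delta\ge A+2n$, we have $I_0\subset[0,1]$ and $K_0\le U+n\le\Delta$. So $\theta_1\le1$.

We claim that $K(\theta_1)\asymp K_0$. If $K_0\ge n$, then $\theta_1\ge n/\Delta$, and hence $K_0\le K(\theta_1)\le U+n\le2K_0$. If $K_0<n$, put $\ell=\ln(e\Delta/n)$. Then $n/(\ell\Delta)\le\theta_1<n/\Delta$, so $\ell\le\ln(e/\theta_1)\le2\ell$. This gives $K_0/2\le K(\theta_1)\le K_0$ and proves the claim.

By the claim and (3), $K(\theta_1)/\theta_1\asymp\Delta\asymp K(\theta_*)/\theta_*$. The definition of $K$ shows that
$$K(\theta)\le K(t\theta)\le(1+\ln t)K(\theta)\qquad(t\ge1,\ t\theta\le1).\tag{7}$$
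Thus the ratio $t$ of the larger of $\theta_1,\theta_*$ to the smaller satisfies $t=O(1+\ln t)$. It is therefore at most an absolute constant, which we take as $C_0$. By (4), $\theta_*\in I$, and $I$ is clearly short.

On $I$, (3) and (7) give $\mu\asymp\Delta$ and $\sigma\asymp\sqrt{K_0}/\theta\asymp\Delta/\sqrt{K_0}$. Since $K_0>c_0$, we get $L\le2/\theta=O(\sigma)$ and $\sigma=O(\Delta)$. The last assertion follows from
$$|I|\le|I_0|=\frac n{\Delta-n}+\frac{2nA}{\Delta^2-n^2}=O(n/\Delta).$$

(b) For $\theta\le1$ we have $K(\theta)\ge(A+n)/\ln(e/\theta)$. By (3), a sufficiently small absolute constant $c_1$ satisfies $\mu(c_1)\ge2(A+n)>\Delta$. Hence $\theta_*\in[\alpha,\beta]$. On this interval $L=O(1)$ and
$$\Delta-n-n/c_1\le A/\theta\le\Delta+n.$$
By Lemma 2(a) and (1), both $\mu$ and $\bar m$ stay within $O(n)$ of $\Delta$ there.

The breakpoints in $(\alpha,\beta]$ are the numbers $a_i\ln(1+1/k)$ with $m_i(\beta)\le k<m_i(\alpha)$. Counted with multiplicity, there are $\bar m(\alpha)-\bar m(\beta)=O(n)$ of them. If $\bar m(\alpha)\le\Delta$, then $\theta_0=\alpha$. If $\bar m(\beta)>\Delta$, then $\theta_0=\beta$. Otherwise $\theta_0$ is the $(\bar m(\alpha)-\Delta)$-th smallest of these breakpoints, and linear time selection [4] finds it.

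For the last assertion, note that $n/(e^\lambda-1)=\delta$. Suppose that $\theta_*<\theta_0-\lambda$. Then $\bar m(\theta_*+\lambda)\ge\Delta+1$, and Lemma 2(b) gives $\mu(\theta_*)\ge\Delta+1-\delta>\Delta$, a contradiction. Suppose next that $\theta_*>\theta_0+\lambda$. Then $\theta_0+\lambda\in I_1$. Also $\theta_0<\beta$, so $\bar m(\theta_0)\le\Delta$, and Lemma 2(b) gives $\Delta<\mu(\theta_0+\lambda)\le\Delta+\delta$. In the remaining case $\theta_*\in I_1$. □

### 4.2 Bisection with Random Pivots

The estimate $\hat\mu$ has mean $\mu(\theta)$. By Lemma 1(b) and (d),
$$\operatorname{Var}\hat\mu\le\frac nN\sum_i\mathrm E(X_i-\xi_i(\theta))^2\le C_2\frac nN\sigma^2(\theta)\tag{8}$$
for an absolute constant $C_2$, provided that $\theta\le1$ when the input is fine. This fixes $C_2$.

**Lemma 5.** *Let $I\subset(0,1]$ for a fine input, and $I\subset[\alpha,\beta]$ for a coarse input. Put $\Gamma=\{\theta\in I\mid|\mu(\theta)-\Delta|\le D\}$.*

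*(a) If $\Gamma\ne\emptyset$, then with probability at least $3/4$, $\mathrm{Search}(I,D,\omega)$ returns a point of $I$ within distance $\omega$ of $\Gamma$.*

*(b) If $|I|/\omega=O(n)$ and $1/(D\omega)=O(1)$, then its expected cost is $O(n)$.*

**Proof.** Each iteration multiplies $W$ by at most $2/3$, and every iteration starts with $W>\omega$. Hence on every run the sums over all iterations satisfy
$$\sum\sqrt{\omega/W}\le6,\qquad\sum\omega/W\le3.\tag{9}$$

(a) Say that an iteration *errs* if $|\mu(\theta)-\Delta|>D$ and $|\hat\mu-\mu(\theta)|\ge|\mu(\theta)-\Delta|$. An iteration that does not err keeps a point of $\Gamma$ in the current interval. Indeed, if $\theta\in\Gamma$, then $\theta$ itself is kept. If $\theta\notin\Gamma$, then $\hat\mu-\Delta$ has the sign of $\mu(\theta)-\Delta$, and the discarded part misses $\Gamma$.

Condition on the past and use Chebyshev's inequality with (8). Since $\sigma^2=-\mu'$, the probability of an error is at most
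$$\frac3W\cdot\frac{C_2n}N\int_{|\mu-\Delta|>D}\frac{-\mu'(\theta)}{(\mu(\theta)-\Delta)^2}\,d\theta\ \le\ \frac{6C_2n}{NWD}\ \le\ \frac1{24}\sqrt{\frac\omega W}.$$
By (9), the expected number of errors is at most $1/4$.

(b) There are $O(\ln(2+|I|/\omega))$ iterations. By (9), the sum of the sample sizes $N$ exceeds the number of iterations by $O(n/(D\omega))$ at most. Each sample costs $O(1)$ in expectation by Lemmas 1 and 3.

It remains to evaluate $\xi(\theta)$. For a fine input it is $A/\theta$. For a coarse input it is $\bar m(\beta)$ plus the number of breakpoints in $(\theta,\beta]$. Before the loop, divide $I$ into $O(n)$ cells of length at most $\omega$. For each cell, store its breakpoints and the number of listed breakpoints to its right. This takes $O(n)$ operations by Lemma 4(b). An evaluation then scans only the cell containing $\theta$. A given cell contains $\theta$ with conditional probability at most $3\omega/W$, so an evaluation has expected cost $O(1+n\omega/W)$. Summing with (9) completes the proof. □

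**Lemma 6.** *For each fixed $\delta\in(0,1)$, Tune has expected cost $O(n)$. There is an absolute constant $C_1$, independent of $\delta$, such that for fine and coarse inputs the returned $\theta$ satisfies*
$$|\mu-\Delta|\le C_1\delta(1+\sigma),\qquad L\le C_1(1+\sigma),\qquad\mu\le C_1\Delta\tag{10}$$
*with probability at least $1/2$.*

**Proof.** Classifying the input takes $O(n)$ operations. For a coarse input, $|I_1|\le2\lambda=O(n)$. By Lemmas 4(b) and 5, Step 3 has expected cost $O(n)$, and with probability at least $3/4$ the interval $I$ contains a point with $|\mu-\Delta|\le\delta$. For a fine input, $I$ always contains such a point, namely $\theta_*$.

In both cases $I$ is short on every run, with constants independent of $\delta$. So $1+\sigma\asymp\hat\sigma$ on $I$ by Lemma 2(c). We also have $\hat\sigma|I|=O(n)$. For a fine input this is part of Lemma 4(a). For a coarse input it follows from $|I|\le2$ and $\int_I\sigma^2d\theta\le\mu(\alpha)-\mu(\beta)=O(n)$. Lemma 5(b) therefore applies to Step 4.

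By Lemma 5(a), with overall probability at least $9/16$ the returned $\theta$ lies within $\delta/\hat\sigma$ of a point of $I$ at which $|\mu-\Delta|\le\delta\hat\sigma$. As $|\mu'|=O(\hat\sigma^2)$ on $I$, the first inequality of (10) follows. The other two hold on all of $I$ by Lemma 4. □

## 5 Analysis of Perfect Sampling Algorithm

### 5.1 Correctness

**Lemma 7.** *For every $\theta>0$, Step 2 of Algorithm 1 is well defined and has expected cost $O(n)$. It returns each $x\in\Omega$ with probability $\pi(x)\Pr[S=\Delta]/M$, and fails otherwise.*

**Proof.** We first check that the acceptance probabilities are at most $1$. In Procedure A, $R\ge T>0$ implies $\mathcal A\neq\emptyset$ and $\sqrt T\,b(R,J)\le1$. In Step 3 of Procedure B, we write
$$\frac{\varphi_l(x_l)p_l(x_l)}{B_l}=\frac{\varphi_l(x_l)w_l(x_l)}{B_lG_l}\cdot\frac{G_l}{Z_l}.$$
The first factor is explicit and is at most $1$ by (5). Lemma 3(c) provides a coin for the second.

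In Step 4 of Procedure B we need $\Lambda_l(\eta)\le\Lambda^*$ whenever $R(\eta)<T$. This is clear if $\kappa=0$. Otherwise $\kappa r_i\le1$. Since $1-e^{-t}\ge5t/8$ on $[0,1]$, we have $f_i\le\exp(-\frac58\kappa q_ir_i)$. Using $\kappa q_lr_l\le1/2$, we obtain
$$\Lambda_l(\eta)\le\exp\Big(\frac{\kappa\bar R}2-\frac58\Big(\kappa\bar R-\frac12\Big)\Big)\le2e^{-\kappa\bar R/8}.$$

Step 4 of Procedure A amounts to at most $n$ successive hypergeometric draws. So each procedure consists of $O(n)$ operations and $O(n)$ calls to the generators of Lemma 3. This proves the cost bound.

Every returned vector lies in $\Omega$, because $\nu_i$, $p_i^0$ and $p_i$ vanish on non-positive integers. To find its law, put
$$p_i(x,1)=q_i\nu_i(x),\qquad p_i(x,0)=(1-q_i)p_i^0(x),\qquad P(x,\eta)=\prod_ip_i(x_i,\eta_i).$$
Fix $x\in\Omega$ and $\eta\in\{0,1\}^n$.

**Case 1: $R(\eta)\ge T$.** Only Procedure A can produce $(x,\eta)$. The pair determines $j_i$ and $t_i$ for all $i\in\mathcal A$. So Procedure A produces it with probability
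$$\prod_{i\notin\mathcal A}p_i(x_i,0)\cdot\prod_{i\in\mathcal A}q_i\cdot L^{-(|\mathcal A|-1)}\cdot\sqrt T\prod_{i\in\mathcal A}b(r_i,j_i)=\frac{P(x,\eta)}{M_1}.$$

**Case 2: $R(\eta)<T$.** Only Procedure B can produce $(x,\eta)$. Given $l$, its Step 2 yields the prescribed values with probability $\prod_{i\ne l}p_i(x_i,\eta_i)/\Lambda_l(\eta)$. By (5), the total probability is
$$\sum_{l:B_l>0}\frac{B_l}B\cdot\frac{\prod_{i\ne l}p_i(x_i,\eta_i)}{\Lambda_l(\eta)}\cdot\frac{\varphi_l(x_l)p_l(x_l,\eta_l)}{B_l}\cdot\frac{\Lambda_l(\eta)}{\Lambda^*}=\frac{P(x,\eta)}{M_2}.$$

After the choice between the procedures, the probability is $P(x,\eta)/M$ in both cases. Summing over $\eta$ and using (2) proves the lemma. □

**Proof of Theorem 3.** Average Lemma 7 over the value $\theta$ returned by Tune. A round outputs $x$ with probability $\rho\,\pi(x)$, where $\rho>0$ does not depend on $x$. The rounds are independent and identically distributed. Hence some round succeeds almost surely, and the first successful round has output law $\pi$. □

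### 5.2 Expected Running Time

We need a lower bound on $\Pr[S=\Delta]$ that is uniform in all parameters. The key is Lemma 9 in the Appendix, which states that $S$ is always unimodal.

**Lemma 8.** *If $\delta$ is a sufficiently small absolute constant, then (10) implies $\Pr[S=\Delta]\ge c/(1+\sigma)$ for an absolute constant $c>0$.*

**Proof.** Suppose first that $\sigma>1/4$, and put $Y=(S-\mu)/\sigma$. By independence, Lemma 1(b) and $L\le5C_1\sigma$,
$$\mathrm E(S-\mu)^4\le3\sigma^4+\sum_i\mathrm E(X_i-\mathrm EX_i)^4=O(\sigma^4+L^2\sigma^2)=O(\sigma^4).$$
Hölder's inequality gives $\mathrm E|Y|\ge(\mathrm EY^4)^{-1/2}$. As $\mathrm EY=0$, there is an absolute constant $\zeta\in(0,1)$ with $\mathrm EY^+\ge3\zeta$. We fix $\delta=\min\{1/2,\ \zeta/(5C_1)\}$. Then (10) gives $|\mu-\Delta|\le\zeta\sigma$.

From
$$\mathrm EY^+\le\zeta+\zeta^{-1}\Pr[\zeta\le Y\le1/\zeta]+\zeta\,\mathrm EY^2$$
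we get $\Pr[\zeta\le Y\le1/\zeta]\ge\zeta^2$. This event allows at most $1+\sigma/\zeta$ values of $S$, all at least $\Delta$. So some integer $k_+\ge\Delta$ has $\Pr[S=k_+]\ge\zeta^3/(1+\sigma)$. The same argument for $-Y$ gives such an integer $k_-\le\Delta$. By unimodality, the bound also holds at $\Delta$.

If $\sigma\le1/4$, then (10) gives $|\mu-\Delta|\le1/4$. Hence $\Pr[S\ne\Delta]\le\mathrm E(S-\Delta)^2\le1/8$. □

**Proof of Theorem 4.** By Lemmas 6 and 7, a round has expected cost $O(n)$. By Wald's identity, it suffices to show that a round succeeds with probability bounded below by a positive constant.

**Case 1: the input is fine or coarse.** With probability at least $1/2$, the value $\theta$ satisfies (10). Fix such a $\theta$. By Lemmas 7 and 8, it is enough to prove $M=O(1/(1+\sigma))$.

We first note that
$$B=O\big(1/(L\sqrt{r^*})\big).\tag{11}$$
For choice (ii) in Section 3.2, this is Lemma 1(c). For choice (i), Lemma 1(c) gives $r^*=1$ and $B\asymp\bar R/\Delta$. By (3) and (10), $\bar R\asymp\theta\mu=O(\Delta/L)$, and (11) follows.

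If $\bar R\le r^*$, then $M=2B$ and $L\sqrt{r^*}\ge\max\{1,\sqrt V\}$. If $\bar R>r^*$, then $V\ge1$, $M_1=\sqrt{2/V}$, and
$$M_2=O\Big(\frac{e^{-\bar R/(8r^*)}}{L\sqrt{r^*}}\Big)=O\Big(\frac1{L\sqrt{\bar R}}\Big)=O(V^{-1/2}).$$
In both cases $M=O(1/(1+\sigma))$, since $V\asymp\sigma^2$.

**Case 2: the input is condensed.** Here $\theta=1/\Delta$ and $u_i\le K_0<1$ for all $i$. So choice (i) applies and $r^*=1$. By (6), $M=2B\asymp\bar R/\Delta$.

When $S=\Delta$, at most one coordinate exceeds $\Delta/2$. Therefore
$$\Pr[S=\Delta]\ge\sum_i\Pr[S-X_i<\Delta/2]\min_{\Delta/2<x\le\Delta}p_i(x).$$
By (6) and Markov's inequality, each first factor is at least $1/2$. Since $a_i<0$, the minimum is at least $\Delta^{a_i}/(eH_i)$, which is of order $q_i/\Delta$ by Lemma 1(a) and (c). Thus $\Pr[S=\Delta]$ is at least a constant times $\bar R/\Delta\asymp M$. □

**Proof of Theorem 5.** Modify Algorithm 1 so that a round fails as soon as Tune exceeds four times the $O(n)$ bound on its expected cost. By Markov's inequality, Tune still returns a value covered by the preceding proof with probability at least $1/4$. So a round still succeeds with probability bounded below, and the output is still exact by Lemma 7.

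With $\ln k!$ at unit cost, the coins of Lemma 3(a) take $O(1)$ operations in the worst case. By the proof of Lemma 3, a round then consists of $O(n)$ operations and $O(n)$ rejection loops. Each iteration of a loop costs $O(1)$. Conditionally on the past, it ends the loop with probability bounded below.

Choose $k\asymp\ln(1/\varepsilon)$ so that the first $k$ rounds all fail with probability at most $\varepsilon/2$. By the Chernoff bound, these rounds use more than $Cnk$ operations with probability at most $\varepsilon/2$, for a suitable absolute constant $C$. Stop after $Cnk$ operations, and return a fixed element of $\Omega$ if there is no output yet. The result agrees with an exact sample with probability at least $1-\varepsilon$. □

## 6 Discussion

We have shown that exact sampling from the discretized Dirichlet distribution takes $\Theta(n)$ expected operations in the model of Section 2.1, uniformly in the grid size and the non-negative parameters. The sampler is strongly polynomial in the sense of [16], namely that its operation count is bounded by a polynomial in $n$ alone. The constants in our proofs are large, and we have not implemented the algorithm. We make no claim about bit complexity, or about the mixing times of the two chains of [16].

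Kijima and Matsui [15] extended those chains to separable log-concave weights, with weakly polynomial bounds. In the uniform case $u_1=\dots=u_n=1$, the chains are instances of the Kipnis–Marchioro–Presutti process. Smith [17] proved $O(n\ln n)$ mixing for its continuous version on the complete graph. Chen et al. [5] recently obtained mixing bounds on all connected graphs that do not depend on the number of particles. The uniform case can also be sampled directly, by choosing a random $(n-1)$-subset of $\{1,\dots,\Delta-1\}$. These methods for the uniform case do not cover general parameters.

Closest to our method are exact samplers for independent variables with a prescribed sum. Devroye [10] obtained linear time for Galton–Watson trees with a fixed offspring law of finite variance. Bassino and Sportiello [3] obtained linear time for a class of sum-constrained variables by decomposing their laws into elementary ones whose sums are explicit. Procedure A follows this idea, which is related to the extraction of Bernoulli parts in local limit theory [7]. Letting the constraint determine the last part of the sample, as both procedures do, is the probabilistic divide-and-conquer method of Arratia and DeSalvo [1]. The weights $x_i/\Delta$ in Procedure B are a form of the pointing operation [11]. The selection of $\theta_0$ is a linear time apportionment computation in the sense of Cheng and Eppstein [6].

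What we add is uniformity when the $n$ laws are all different, belong to the input, and need not be log-concave. This rests on the common block length $L$, the division of outcomes between the two procedures, the uniform local estimate of Lemma 8, and the tuning in linear time.

## Appendix

**Proof of Lemma 1.** In each of three cases we specify $Gg$ and $Hh$. The numbers $G$ and $H$ are their total masses, which have closed forms. Each $h$ is a mixture of $O(1)$ laws that can be sampled by inversion.

Once (a) is known, the lower bound in (b) follows, because the variance of $\nu$ is at least $rL^2/4$ and $p\ge2q\nu$. For the upper bounds it suffices to estimate moments about $m$, since $\mathrm E|X-\mathrm EX|^j\le2^j\mathrm E|X-m|^j$.

**Case 1: $a\ge16\max\{1,\theta^2\}$.** Put $y=a/\theta$ and $d=\sqrt a/\theta$. Then $d\ge\max\{4,2L\}$ and $y\ge4d$. Extend $w$ to positive reals by the same formula. We have
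$$w(x)/w(y)=e^{-a\psi(x/y)},\qquad\psi(z)=z-1-\ln z=\int_1^z\frac{t-1}t\,dt.$$
The integral shows that $\psi(z)\ge(z-1)^2/(2\max\{1,z\})$, and that $\psi(z)\le(z-1)^2$ for $z\ge1/2$. With $\tau=|x-y|/d$, these give
$$a\psi(x/y)\ge\frac{\tau^2}{2(1+\tau)}\ge\frac{\tau-1}2,\qquad a\psi(x/y)\le\tau^2\quad\text{if }x\ge y/2.\tag{12}$$
By (1) and (12), we may take
$$Hh(x)=2w(y)e^{-|x-m|/(2d)},\qquad Gg(x)=e^{-1}w(y)\,\mathbf 1[|x-y|\le d].$$
Then $G\asymp H\asymp d\,w(y)$.

Put $k=\lfloor d^2/(4L^2)\rfloor\ge1$, $r=2k$ and $s=\lceil y\rceil-kL$. Since $kL\le y/(4\theta L)\le y/4$, the support of $\nu$ lies in $[y/2,\infty)$. Consider a point $x=\lceil y\rceil+jL+t$ of this support, where $|j|\le k$ and $0\le t<L$. Then $|x-y|\le(|j|+1)L$, so $\tau^2\le2(j^2+1)L^2/d^2\le(j^2+1)/r$. Hence $w(x)\ge\frac12w(y)e^{-j^2/r}$. On the other hand,
$$b(r,k+j)=b(r,k)\prod_{l=1}^{|j|}\Big(1-\frac{2l-1}{k+l}\Big)\le r^{-1/2}e^{-j^2/r}.$$
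So $\gamma=\frac12w(y)L\sqrt r$ satisfies $\gamma\nu\le w$.

As $L\sqrt r\asymp d$, we have $q\asymp1$ and $v\asymp d^2$. The bound $p=O(h)$ gives $\mathrm E|X-m|^j=O(d^j)$ for $1\le j\le4$. Also $w(m)/G=O(1/d)$ and $qy/2\le\mathrm EX=O(y)$. Together with (1), these prove (b)–(d).

**Case 2: $\theta\le1$ and $a<16$.** Here $1\le\theta L\le2$. Put $Q(x)=\int_x^{x+1}z^adz$, so that $2^{-16}Q(x)\le x^a\le2Q(x)$ for $x\ge1$. Since $z^{16}e^{-z/2}\le12^{16}$ for $z>0$, we may take
$$Gg(x)=2^{-19}Q(x)\,\mathbf 1[1\le x\le L],$$
$$Hh(x)=2Q(x)\,\mathbf 1[1\le x\le L]+12^{16}L^ae^{-x/(2L)}\,\mathbf 1[x>L].$$
The first part of $h$ is sampled by rounding down a variable with density proportional to $z^a$ on $[1,L+1)$.

Let $\bar Q=\int_1^{L+1}z^adz$. It equals $((L+1)^u-1)/u$, or $\ln(L+1)$ if $u=0$. Applying $t/(1-e^{-t})\asymp1+t$ with $t=u\ln(L+1)$, we get
$$L^u/\bar Q\asymp u+1/\ln(L+1)\asymp u+1/\ln(e/\theta)=O(1).\tag{13}$$
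Thus $H\asymp\bar Q+L^u\asymp\bar Q\asymp G$.

Take $r=1$ and $s=L$, so that $\nu$ is uniform on $\{L,\dots,3L-1\}$. On this set $w\ge e^{-6}L^a/3$, so we may take $\gamma=e^{-7}L^u$. Then $q\asymp L^u/G$, whose order is given by (13).

For $1\le j\le4$ we have $a+j\ge0$, and hence $\sum_xx^jw(x)=O(L^{u+j})$. So $\mathrm EX^j=O(qL^j)$, while $\mathrm EX\ge qL$ by (a). Let $z$ be $m$ or $a^+/\theta$. If $a\le0$, then $|X-z|\le X$. If $a>0$, then $q\asymp1$ and $z=O(L)$. In either case $\mathrm E|X-z|^j=O(qL^j)$. Finally, if $u\ge1$, then $w(m)=O(L^a)$ and $G\asymp L^{a+1}$. These estimates prove (b)–(d).

**Case 3: $\theta>1$ and $a<16\theta^2$.** Here $L=1$. Let $m'\in\{m-1,m+1\}$ have the larger weight, and put $\rho=w(m')/w(m)\in(0,1]$. We claim that
$$w(x)\le2\rho\,w(m)e^{-|x-m|/17}\qquad(x\ne m).\tag{14}$$
If $a\le0$, this follows from $m=1$ and $w(x+1)\le e^{-1}w(x)$ for $x\ge1$. If $a>0$, put $y=a/\theta<16\theta$. For real $z>0$ with $|z-y|\ge1$,
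$$|(\ln w)'(z)|=\frac{\theta|z-y|}z\ge\frac\theta{y+1}\ge\frac1{17}.$$
By (1), it follows that $w(m\pm k)\le w(m\pm2)e^{-(k-2)/17}$ for $k\ge2$. As $w(m\pm2)\le w(m\pm1)\le\rho\,w(m)$, (14) follows.

We take
$$Gg(x)=w(m)\mathbf 1[x=m],\qquad Hh(x)=w(m)\big(\mathbf 1[x=m]+2\rho e^{-|x-m|/17}\big),$$
together with $r=1$, $s=\min\{m,m'\}$ and $\gamma=2\rho\,w(m)$. Then $H\asymp G=w(m)$, $v=q\asymp\rho$, and $\mathrm E|X-m|^j=O(q)$ for $1\le j\le4$. This proves (a)–(c), and (d) does not apply. □

**Proof of Lemma 2.** (a) Let $a\ge0$, and let $Y$ be a gamma variable with density proportional to $y^ae^{-\theta y}$. For $x\ge1$, the ratios $\Pr[\lfloor Y\rfloor=x]/w(x)$ and $\Pr[\lceil Y\rceil=x]/w(x)$ are proportional to
$$\int_0^1(1+t/x)^ae^{-\theta t}dt\qquad\text{and}\qquad\int_0^1(1-t/x)^ae^{\theta t}dt,$$
respectively. The first is non-increasing in $x$ and the second is non-decreasing. Hence $X$ lies stochastically between $\lfloor Y\rfloor$ and $\lceil Y\rceil$, and $|\mathrm EX-(a+1)/\theta|\le1$. If $a<0$, the lower bound is trivial, and $X$ is stochastically smaller than the variable with $a=0$.

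(b) At $\theta+\lambda$ we have $p(x+1)\le e^{-\lambda}p(x)$ for all $x\ge m(\theta)$. Therefore $\Pr[X\ge m(\theta)+k]\le e^{-\lambda k}$. At $\theta$ we have $p(x-1)\le e^{-\lambda}p(x)$ for all $x\le m(\theta+\lambda)$. Therefore $\Pr[X\le m(\theta+\lambda)-k]\le e^{-\lambda k}$. Summing over $k\ge1$ gives both bounds.

(c) The values of $\theta$ in Case 1 of the preceding proof form an interval $(0,\sqrt a/4]$ or the empty set. There $\operatorname{Var}_\theta X\asymp a/\theta^2$. In Cases 2 and 3, the moment bounds give
$$\Big|\frac d{d\theta}\operatorname{Var}_\theta X\Big|=|\mathrm E(X-\mathrm EX)^3|=O(L\operatorname{Var}_\theta X).$$
The variance is continuous in $\theta$, and the integral of $L\le1+1/\theta$ over a short interval is $O(1)$. The assertion follows. □

**Proof of Lemma 3.** Parts (a) and (b) use standard techniques from [8, 9].

(a) Draw a uniform number $Y$. We must compare $\ln Y$ with $\ln\rho$. Let $k_1\le k_2\le\cdots$ be the positive arguments of the factorials. Stirling's formula gives $\ln k_l!$ with error at most $1/(12k_l)$. Start with these approximations. While the error bounds leave the comparison undecided, replace the next approximation, in increasing order, by its exact value. The $l$-th replacement costs $O(k_l)$. It is needed only if $|\ln Y-\ln\rho|=O(1/k_l)$. This has probability $O(1/k_l)$, because $\ln Y$ has density at most $1$.

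(b) Let $f$ be one of these laws. It is log-concave, and a mode $j_0$ and its standard deviation $d$ have closed forms. Every log-concave law on $\mathbb Z$ with mode $j_0$ satisfies [9]
$$f(j_0+k)\le f(j_0)e^{1-f(j_0)|k|}.$$
Bounding the second moment by this inequality gives $f(j_0)=O(1/(1+d))$. Chebyshev's inequality gives $f(j_0)\ge1/(6(1+d))$. So $f(j_0)e^{1-|k|/(6(1+d))}$ is a two-sided geometric upper bound on $f(j_0+k)$ with total mass $O(1)$. We use rejection from this bound. The acceptance test involves only the ratio $f(j_0+k)/f(j_0)$, and is covered by (a).

(c) Draw $x$ from $h$ and accept it with probability $w(x)/(Hh(x))$. The result of one such test is a $(Z/H)$-coin. Repeating until acceptance samples $p$, with $H/Z=O(1)$ expected tests. Part (b) samples $\nu$.

For a $(G/Z)$-coin, draw $x$ from $p$ and toss a $(Gg(x)/w(x))$-coin. Next,
$$\frac{q\nu(x)}{p(x)}=\frac{\gamma\nu(x)}{2w(x)}\cdot\frac ZH,$$
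so this coin is the product of a coin from (a) and an independent $(Z/H)$-coin. Finally, to sample $p^0$, run the rejection loop for $p$, but also reject $x$ when a $(q\nu(x)/p(x))$-coin shows $1$. Each iteration succeeds with probability $(1-q)Z/H\ge Z/(2H)$. □

**Lemma 9.** *For all $u_1,\dots,u_n\ge0$ and $\theta>0$, the law of $S$ is unimodal.*

The proof uses a sign argument for power series that goes back to Kaluza [13] and Jurkat [12]. Related and stronger properties of polylogarithms are studied in [2].

**Proof.** Let $-1\le a<0$, and put $f_k=(k+1)^a$ and $F(z)=\sum_{k\ge0}f_kz^k$. The ratios $f_{k+1}/f_k$ are non-decreasing.

*Claim.* If $E(z)=\sum_ke_kz^k$ and the sequence $e_k/f_k$ is non-negative and non-decreasing, then $E/F=\sum_kd_kz^k$ has non-negative coefficients.

Indeed, $d_0=e_0/f_0\ge0$. Suppose that $d_0,\dots,d_k\ge0$. Since $f_{k+1-j}/f_{k+1}\le f_{k-j}/f_k$,
$$\frac{d_{k+1}f_0}{f_{k+1}}=\frac{e_{k+1}}{f_{k+1}}-\sum_{j=0}^kd_j\frac{f_{k+1-j}}{f_{k+1}}\ge\frac{e_{k+1}}{f_{k+1}}-\frac{e_k}{f_k}\ge0.$$
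This proves the claim.

Write $F'/F=\sum_k\rho_kz^k$. The claim with $E=F'$ gives $\rho_k\ge0$. Now take $E=\rho_0F-(1-z)F'$. Then $e_k/f_k=\rho_0-\chi_k$, where
$$\chi_k=(k+1)\frac{f_{k+1}}{f_k}-k=1+\frac{(1+t)^a-1}t,\qquad t=\frac1{k+1}.$$
The function $(1+t)^a$ is convex, so $\chi_k$ is non-increasing in $k$. Also $\chi_0=\rho_0$. The claim thus applies to $E/F=\sum_{k\ge1}(\rho_{k-1}-\rho_k)z^k$, and shows that $\rho_k$ is non-increasing.

The generating function of $X-1$ is proportional to $F(e^{-\theta}z)$. Its logarithmic derivative has coefficients $e^{-\theta(k+1)}\rho_k$, which are again non-negative and non-increasing. Logarithmic derivatives add under convolution. By Theorem 1, the sum of the $X_i$ with $a_i<0$ is unimodal. The remaining $X_i$ are log-concave, so Theorem 2 completes the proof. □

## References

1. Arratia, R. and DeSalvo, S.: Probabilistic divide-and-conquer: a new exact simulation method, with integer partitions as an example, *Combinatorics, Probability and Computing*, **25** (2016), 324–351.
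2. Bakan, A., Ruscheweyh, S. and Salinas, L.: Universal convexity and universal starlikeness of polylogarithms, *Proceedings of the American Mathematical Society*, **143** (2015), 717–729.
3. Bassino, F. and Sportiello, A.: Linear-time exact sampling of sum-constrained random variables, Proceedings of GASCom 2018.
4. Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L. and Tarjan, R. E.: Time bounds for selection, *Journal of Computer and System Sciences*, **7** (1973), 448–461.
5. Chen, Q., Liu, J., Qin, M., Schulman, L. J., Song, F., Yao, P. and Zhao, M.: A tale of two walks: from Kac to KMP and back, arXiv:2609.38044, 2026.
6. Cheng, Z. and Eppstein, D.: Linear-time algorithms for proportional apportionment, Proceedings of ISAAC 2014.
7. Davis, B. and McDonald, D.: An elementary proof of the local central limit theorem, *Journal of Theoretical Probability*, **8** (1995), 693–701.
8. Devroye, L.: Non-Uniform Random Variate Generation, Springer, New York, 1986.
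9. Devroye, L.: A simple generator for discrete log-concave distributions, *Computing*, **39** (1987), 87–91.
10. Devroye, L.: Simulating size-constrained Galton–Watson trees, *SIAM Journal on Computing*, **41** (2012), 1–11.
11. Duchon, P., Flajolet, P., Louchard, G. and Schaeffer, G.: Boltzmann samplers for the random generation of combinatorial structures, *Combinatorics, Probability and Computing*, **13** (2004), 577–625.
12. Jurkat, W. B.: Questions of signs in power series, *Proceedings of the American Mathematical Society*, **5** (1954), 964–970.
13. Kaluza, T.: Über die Koeffizienten reziproker Potenzreihen, *Mathematische Zeitschrift*, **28** (1928), 161–170.
14. Keilson, J. and Gerber, H.: Some results for discrete unimodality, *Journal of the American Statistical Association*, **66** (1971), 386–389.
15. Kijima, S. and Matsui, T.: Rapidly mixing chain and perfect sampler for logarithmic separable concave distributions on simplex, DMTCS Proceedings, Volume AD, 2005, 371–382.
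16. Matsui, T., Motoki, M., Kamatani, N. and Kijima, S.: Polynomial time approximate/perfect samplers for discretized Dirichlet distribution, Technical Report METR 2006-09, The University of Tokyo, 2006.
17. Smith, A.: A Gibbs sampler on the $n$-simplex, *The Annals of Applied Probability*, **24** (2014), 114–130.
18. Steutel, F. W. and van Harn, K.: Discrete analogues of self-decomposability and stability, *The Annals of Probability*, **7** (1979), 893–899.
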